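# A SHORT PROOF OF PENALTY CONVERGENCE FOR LIMIT VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Konnov and Pini approximated a finite-dimensional vector variational inequality by penalized set-valued problems built from inexact data. Under continuity, convexity, approximation and coercivity assumptions, they proved that these problems are solvable, localized their solutions, and showed that every cluster point of the solutions solves the limit problem. We give a short proof of this theorem which needs no existence or continuity theory for set-valued mappings. Solvability comes from one application of Brouwer's theorem to a projection, and convergence from one inequality. As in the original proof, the approximation assumptions are understood to hold along subsequences. The separate assumption on convergence of the polar cones is not needed.

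**Keywords:** Vector variational inequality; scalarization; approximation sequence; penalty method; coercivity conditions; Brouwer's theorem.

## 1. Introduction

Consider a nonempty convex set $D\subseteq\mathbb R^n$, a mapping $G$ whose values are $m\times n$ matrices, and a convex cone $C\ne\mathbb R^m$ in $\mathbb R^m$ with nonempty interior. The *vector variational inequality problem* (VVI, for short) asks for a point $x^*\in D$ with

$$\text{(VVI)}\qquad G(x^*)(y-x^*)\notin-\operatorname{int}C\quad\forall y\in D.$$

For $m=1$ and $C=[0,+\infty)$ this is the classical variational inequality; see [3], [4].

Bianchi, Konnov and Pini [1] studied the case where $D$, $G$ and $C$ are available only through approximating sequences. Building on the penalty methods of Konnov [5], [6], they attached a scalar set-valued problem to each approximation. Their main result [1, Theorem 3.4] gives conditions under which these problems have solutions and all cluster points of the solutions solve VVI. A later paper [2] applies limit VVIs to market equilibria.

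The proof in [1], the only one known to us, obtains solvability from Konnov's existence theorem for set-valued mixed variational inequalities on unbounded sets [6, Theorem 1]. This requires the upper semicontinuity of the scalarized mapping and a passage through two auxiliary coercivity conditions. The convergence part is prepared by an equivalence between VVI and a set-valued problem, and by a lemma on limits of scalarizing weights.

Our purpose is to prove the whole theorem without these results. The point is that the coercivity condition of [1] works for each weight separately. We may therefore fix the weight and deal with a continuous single-valued mapping. A solution is then a fixed point of an explicit projection map.

The individual devices are known. Scalarization with a fixed weight is standard for VVIs; see, e.g., [8]. Applying Brouwer's theorem to a projection is the usual proof of the Hartman–Stampacchia theorem [3], [4, Chapter I], and absorbing a convex term into its epigraph goes back to Mosco [9]. Truncation by level sets of a weakly coercive function follows [7], [6]. Our convergence argument is a condensed form of the one in [1], so the main saving is in the existence part.

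Section 2 lists the textbook facts we use and proves two elementary lemmas. Section 3 contains the assumptions, the theorem and its proof.

## 2. Preliminary results

All spaces are Euclidean, and $B(a,R)$ is the open ball with center $a$ and radius $R$. Only the following four facts are used without proof; see [10, Sections 10 and 11] and [4, Chapter I].

- Every convex function $\mathbb R^n\to\mathbb R$ is continuous.
- (Separation) If $K$ is a nonempty convex set and $\mathbf 0\notin\operatorname{int}K$, then some unit vector $q$ satisfies $\langle p,q\rangle\ge0$ for all $p\in K$.
- The nearest point projection $\pi_E$ onto a nonempty closed convex set $E$ is continuous, and for every $z$,
$$\langle \pi_E(z)-z,\ e-\pi_E(z)\rangle\ge0\quad\forall e\in E.\tag{2.1}$$
- (Brouwer) A continuous map of a nonempty compact convex set into itself has a fixed point.

By an *ordering cone* we mean a convex cone $K\subsetneq\mathbb R^m$ with nonempty interior. It need not be closed or pointed. Its polar cone and its set of *weights* are

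$$K^*=\{q:\langle p,q\rangle\ge0\ \ \forall p\in K\},\qquad Q(K)=\operatorname{conv}\{q\in K^*:\|q\|=1\}.$$

The set $Q(K)$ is written $P(K^*)$ in [1]. Both lemmas below are standard (cf. [1, Lemma 2.1-i] and [10, Corollary 8.7.1]).

**Lemma 2.1.** *If $K$ is an ordering cone, then $Q(K)$ is a nonempty subset of the closed unit ball, and $\langle p,q\rangle>0$ for all $p\in\operatorname{int}K$ and $q\in Q(K)$.*

*Proof:* Since $K\neq\mathbb R^m$ is a cone, $\mathbf 0\notin\operatorname{int}K$, so $Q(K)\ne\emptyset$ by separation. Let $p\in\operatorname{int}K$, and choose $\varepsilon>0$ with $B(p,2\varepsilon)\subseteq K$. Each unit vector $q\in K^*$ satisfies $\langle p-\varepsilon q,q\rangle\ge0$, that is, $\langle p,q\rangle\ge\varepsilon$. This inequality and the bound $\|q\|\le1$ pass to convex combinations. □

For $X\subseteq\mathbb R^n$ and $\mu:\mathbb R^n\to\mathbb R$, put

$$X(\mu,r)=\{x\in X:\mu(x)\le r\}.$$

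We call $\mu$ *weakly coercive* with respect to $X$ if $X(\mu,\rho)$ is nonempty and bounded for some $\rho\in\mathbb R$.

**Lemma 2.2.** *Let $X$ be closed and convex, and let $\mu$ be convex and weakly coercive with respect to $X$. Then every set $X(\mu,r)$ is convex and compact.*

*Proof:* Only boundedness needs proof. Choose $\rho$, $a$ and $R$ with $a\in X(\mu,\rho)\subseteq B(a,R)$. Suppose that $x_j\in X(\mu,r)$ and $\|x_j-a\|\to\infty$, so that $t_j=R/\|x_j-a\|\to0$. For large $j$, the point $z_j=a+t_j(x_j-a)$ lies in $X$, and

$$\|z_j-a\|=R,\qquad \mu(z_j)\le(1-t_j)\rho+t_jr.$$

A cluster point of $\{z_j\}$ then lies in $X(\mu,\rho)\setminus B(a,R)$, a contradiction. □

## 3. Solvability and convergence of the penalized problems

We adopt the setting and the labels of [1]. The feasible set is $D=V\cap W\neq\emptyset$, with $V,W\subseteq\mathbb R^n$ closed and convex, $C$ is an ordering cone, and $G:\mathbb R^n\to L(\mathbb R^n,\mathbb R^m)$. The $k$-th approximation consists of a closed convex set $V_k\subseteq\mathbb R^n$, a penalty function $P_k:\mathbb R^n\to[0,+\infty)$, an ordering cone $C_k$, and a mapping $G^k:\mathbb R^n\to L(\mathbb R^n,\mathbb R^m)$. The penalty parameters $\tau_k>0$ tend to $+\infty$. Set

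$$F(x)=\{G(x)^\top q:q\in Q(C)\},\qquad F^k(x)=\{G^k(x)^\top q:q\in Q(C_k)\}.$$

A point $x_k^*\in V_k$ solves the penalized problem GMVI$_k$ if, for some $f_k^*\in F^k(x_k^*)$,

$$\langle f_k^*,y-x_k^*\rangle+\tau_k\big(P_k(y)-P_k(x_k^*)\big)\ge0\quad\forall y\in V_k.\tag{3.1}$$

The assumptions are the following.

**(A1)** Every cluster point of a sequence $x_k\in V_k$ belongs to $V$.

**(A2)**

- i. Each $P_k$ is convex (hence continuous).
- ii. Whenever $x_k\in V_k$, $x_k\to\bar x$ and $\liminf P_k(x_k)=0$, we have $\bar x\in W$.
- iii. Each $y\in D$ is the limit of a sequence $v_k\in V_k$ with $P_k(v_k)=0$ for all large $k$.

**(A4)**

- i. Each $G^k$ is continuous.
- ii. Whenever $x_k\in V_k$ and $x_k\to\bar x$, the sequence $\{G^k(x_k)\}$ is bounded.
- iii. Whenever $x_k\in V_k$, $f_k\in F^k(x_k)$ and $(x_k,f_k)\to(\bar x,\bar f)$, we have $\bar f\in F(\bar x)$.

**(C1)** For each $k$ there are a number $\sigma_k$ and a convex function $\mu_k:\mathbb R^n\to\mathbb R$, weakly coercive with respect to $V_k$, such that every $u\in V_k$ with $\mu_k(u)>\sigma_k$ admits $v\in V_k$ with

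$$\mu_k(v)\le\mu_k(u),\qquad P_k(v)\le P_k(u),\qquad G^k(u)(v-u)\in-\operatorname{int}C_k.$$

In **A2**-ii, **A4**-ii and **A4**-iii, the index $k$ may run through any infinite subset of $\mathbb N$. This is how the proof in [1] uses these conditions; see also Remark 3.3. We do not impose the further assumption **A3** of [1], namely that the topological limit superior of the cones $C_k^*$ lies in $C^*$.

**Theorem 3.1.** *Assume **A1**, **A2**, **A4** and **C1**. Then*

*i. each problem GMVI$_k$ is solvable, and its solutions lie in $V_k(\mu_k,\sigma_k)$;*

*ii. if $x_k^*$ solves GMVI$_k$ for each $k$, then every cluster point $x^*$ of $\{x_k^*\}$ solves VVI.*

*Proof:* i. Fix $k$ and any weight $q\in Q(C_k)$, and put

$$g(x)=G^k(x)^\top q,\qquad \Phi(x,y)=\langle g(x),y-x\rangle+\tau_k\big(P_k(y)-P_k(x)\big).$$

By **C1** and Lemma 2.1,

$$u\in V_k,\ \ \mu_k(u)>\sigma_k\quad\Longrightarrow\quad\Phi(u,v)<0\ \text{ for some } v\in V_k \text{ with } \mu_k(v)\le\mu_k(u).\tag{3.2}$$

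Since $q$ is arbitrary, no such $u$ solves GMVI$_k$. This proves the localization.

For existence, choose $r>\sigma_k$ so large that $X=V_k(\mu_k,r)$ is nonempty. By Lemma 2.2, $X$ is convex and compact. Hence the truncated epigraph

$$E=\{(y,s)\in X\times\mathbb R:\ P_k(y)\le s\le\max\nolimits_XP_k\}$$

is nonempty, convex and compact. By Brouwer's theorem, the continuous map

$$E\to E,\qquad (x,t)\mapsto\pi_E\big(x-g(x),\ t-\tau_k\big)$$

has a fixed point $(x,t)$. Using $t\ge P_k(x)$, and then (2.1) with $z=(x-g(x),t-\tau_k)$ and $e=(y,P_k(y))$, we get

$$\Phi(x,y)\ \ge\ \langle g(x),y-x\rangle+\tau_k\big(P_k(y)-t\big)\ \ge\ 0\quad\forall y\in X.$$

If $\mu_k(x)>\sigma_k$, then (3.2) would give $v\in X$ with $\Phi(x,v)<0$. Thus $\mu_k(x)\le\sigma_k<r$. Consequently, for any $y\in V_k$, the point $x+\lambda(y-x)$ lies in $X$ for small $\lambda\in(0,1)$. Since $\Phi(x,\cdot)$ is convex and vanishes at $x$,

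$$0\le\Phi\big(x,x+\lambda(y-x)\big)\le\lambda\,\Phi(x,y).$$

So (3.1) holds with $x_k^*=x$ and $f_k^*=g(x)\in F^k(x)$.

ii. Let $f_k^*$ be as in (3.1), and pass to a subsequence along which $x_k^*\to x^*$. By **A1**, $x^*\in V$. Weights have norm at most one, so the vectors $f_k^*$ are bounded along this subsequence by **A4**-ii. Along a further subsequence they converge, and by **A4**-iii their limit is $G(x^*)^\top q$ for some $q\in Q(C)$.

Take any $y$ in the nonempty set $D$, and let $v_k\to y$ be given by **A2**-iii. For large $k$ in the subsequence, (3.1) tested at $v_k$ gives

$$0\ \le\ \tau_kP_k(x_k^*)\ \le\ \langle f_k^*,v_k-x_k^*\rangle\ \longrightarrow\ \langle G(x^*)(y-x^*),q\rangle.$$

Since the limit is finite and $\tau_k\to+\infty$, we have $P_k(x_k^*)\to0$. Thus $x^*\in W$ by **A2**-ii, and so $x^*\in D$. Since the limit is nonnegative, Lemma 2.1 gives $G(x^*)(y-x^*)\notin-\operatorname{int}C$. As $y\in D$ was arbitrary, $x^*$ solves VVI. □

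**Remark 3.2.** Any proof of the theorem must contain something as strong as Brouwer's theorem, which follows from it at once. Let $T$ be a continuous self-map of a nonempty compact convex set $X$. Take $m=1$, $C=C_k=[0,+\infty)$, $V=V_k=X$, $W=\mathbb R^n$, $P_k=\mu_k=0$, $\sigma_k=0$, and

$$G(x)=G^k(x)=\big(x-T(\pi_X(x))\big)^\top.$$

All the assumptions hold, and (3.1) tested at $y=T(x_k^*)$ reads $-\|x_k^*-T(x_k^*)\|^2\ge0$.

**Remark 3.3.** The convention on subsequences is left implicit in [1], but the theorem is false without it, even if **A3** is added. Take $n=m=1$ and $X=[0,1]$ in the data of Remark 3.2, and replace the mappings by $G\equiv1$ and $G^k\equiv(-1)^k$. No full sequence $f_k\in F^k(x_k)$ converges, so **A4**-iii holds vacuously if it refers to full sequences only. The other assumptions, including **A3**, hold as well. Yet $x_k^*=1$ for every odd $k$, whereas the only solution of VVI is $0$.
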